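# What is a sampler update worth? Optimal trade-offs for adaptive importance sampling in optimization of the conditional value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are saved by updating the importance sampling distribution $K$ times during minimization of the conditional value-at-risk (CVaR) of convex Lipschitz losses. An update evaluates every scenario at one decision, as in the full-block dual step of the EASIeST method. For tail probability $\tau$, accuracy $\varepsilon$, and $K$ up to a constant multiple of $\varepsilon^{-2/3}$, the optimal number of sampled subgradients is $\Theta(\varepsilon^{-2}(1+\frac1{\tau K}))$. If each sampled loss function is available in full, as in sample average approximation, the optimal number of sampled scenarios is $\Theta(\varepsilon^{-2}(1+\frac1{\tau K^2}))$. Both rates are attained with the Fermi–Dirac dual update, and the lower bounds hold for all randomized algorithms. As a consequence, the first-order complexity of CVaR minimization over $n$ equally likely scenarios is $\varepsilon^{-2}+\min\{n\varepsilon^{-2/3},\ \varepsilon^{-1}\sqrt{n/\tau},\ \varepsilon^{-2}/\tau\}$, up to logarithms in the first regime and constants in the others. The middle regime improves on previous methods by a factor of up to $\varepsilon^{-1/3}$.

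## 1. Introduction and motivation

The CVaR at confidence level $\alpha$ averages a loss over its worst outcomes, which have total probability $\tau:=1-\alpha$. Because these outcomes are rare, Monte Carlo optimization of CVaR can require $1/\tau$ times as many samples as risk-neutral optimization. Sampling from the tail would remove this factor, but the tail depends on the decision being sought.

The EASIeST method of Asness, Keith, Lazarov, Malandii, and Uryasev [1] learns the tail through the dual variable. Its inner stage minimizes a smoothed CVaR by stochastic approximation (SA) or sample average approximation (SAA), sampling from the current dual distribution. Its outer stage updates that distribution by a Bregman step. A full update evaluates every scenario, so it is natural to ask how much of the factor $1/\tau$ can be removed with $K$ updates, and whether the choice between SA and SAA matters. We show that the gain is a factor $K$ for SA and a factor $K^2$ for SAA.

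### 1.1. Related work on the complexity of CVaR optimization

Levy, Carmon, Duchi, and Sidford [2] showed that $\varepsilon^{-2}/\tau$ is the complexity, up to logarithms, when scenarios are drawn from the nominal distribution. Curi et al. [3] proposed an adaptive sampler for finite data sets, and Wang and Yang [4] analyzed a stochastic primal–dual method.

The closest results come from ball oracle acceleration. Carmon, Jambulapati, Jin, and Sidford [5] proved that minimizing the maximum of $n$ losses requires $\Omega(n\varepsilon^{-2/3})$ evaluations. Building on [5, 6], Carmon and Hausler [7] obtained the upper bound $\widetilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ for a class of risk measures that includes CVaR. Their method recomputes an importance sampler $\widetilde O(\varepsilon^{-2/3})$ times, using each sampler only in a small ball where its weights stay bounded. To our knowledge, the smaller of the bounds in [2, 7] is the best previous guarantee for nonsmooth convex losses, and the trade-off with fewer updates has not been determined. Jin, Karmarkar, Sidford, and Wang [8] studied related trade-offs between full passes and samples. Their method of reusing samples requires high-accuracy subroutines, whereas ours applies to subproblems with substantial sampling error.

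Several ingredients of our proofs are borrowed. The smoothed CVaR and the dual update come from [1], although we do not use its convergence theorems. Mixing a sampler with the nominal distribution is Hesterberg's defensive sampling [9], which the revised version of [1] also suggests for block selection. Absorbing variance into a Bregman term is familiar from variance reduction [10]. Our SAA analysis uses leave-one-out stability, as in [11], and the observation, familiar from Clarkson's algorithm [12], that inactive samples do not affect a solution. The recycling rule draws on permanent random numbers in survey sampling [13] and partial rejection sampling [14]. The lower bound combines the hidden chain of [5] with direct sums, as in [15], and adds a tree of decoys to handle SAA.

### 1.2. Background

Consider $n$ scenarios with probabilities $p_i>0$ and convex, $G$-Lipschitz losses $F_i:\mathbb R^d\to\mathbb R$. Norms are Euclidean. Let $\mathcal X$ be closed, convex, and contained in the ball of radius $R$ about a point $x^0\in\mathcal X$. Put $u_i=p_i/\tau$ and $\mathcal Q=\{q:0\le q\le u,\ \mathbf 1^\top q=1\}$. The objective is

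$$
f(x):=\mathrm{CVaR}_\alpha(F(x))=\max_{q\in\mathcal Q}\langle q,F(x)\rangle=\min_{t\in\mathbb R}\Big\{t+\sum_iu_i(F_i(x)-t)_+\Big\},\tag{1.1}
$$

where the minimum is attained at the lower $\alpha$-quantile $\mathrm{VaR}_\alpha(F(x))$ [16]. Write $f^\star=\min_{\mathcal X}f$ and $\kappa=GR/\varepsilon$.

An algorithm knows all the data except the losses. We distinguish three ways of accessing them.

- A **sweep** at $x\in\mathcal X$ returns the values $F_1(x),\dots,F_n(x)$.
- A **probe** of scenario $i$ at $x\in\mathcal X$ returns $F_i(x)$ and a subgradient.
- A **reading** of scenario $i$ returns the entire function $F_i$.

Calls may be chosen adaptively and at random, and computation is unrestricted. An algorithm *succeeds* if, on every instance, it returns $\hat x\in\mathcal X$ with $f(\hat x)-f^\star\le\varepsilon$ with probability at least $2/3$.

Let $T_{\rm SA}(K)$ be the smallest budget of probes that suffices for success with at most $K$ sweeps, uniformly over $n,d,p,\mathcal X$. Define $T_{\rm SAA}(K)$ in the same way with readings in place of probes. Clearly $T_{\rm SAA}\le T_{\rm SA}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

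### 1.3. Contributions

**Theorem 1.1 (Value of $K$ updates).** *For every $\tau\in(0,1)$ and every integer $1\le K\le\kappa^{2/3}/11$,*

$$
T_{\rm SA}(K)\asymp\kappa^2\Big(1+\frac1{\tau K}\Big),\qquad T_{\rm SAA}(K)\asymp\kappa^2\Big(1+\frac1{\tau K^2}\Big).
$$

The range of $K$ ends, up to logarithms, where the method of [7] becomes available.

For the second result, fix $n$, let $p_i=1/n$, and assume $|F_i(x^0)|\le GR$. Let $T_{\rm tot}$ be the smallest budget of probes that suffices without sweeps, uniformly over $d$ and $\mathcal X$. This is the usual finite-sum oracle complexity. A sweep can be simulated by $n$ probes.

**Theorem 1.2 (Finite-sum complexity).** *For every $n\ge1$, $\tau\in(0,1)$, and $\kappa\ge17$,*

$$
\kappa^2+\min\Big\{n\kappa^{2/3},\ \kappa\sqrt{\frac n\tau},\ \frac{\kappa^2}\tau\Big\}\ \lesssim\ T_{\rm tot}\ \lesssim\ \kappa^2+\min\Big\{\kappa\sqrt{\frac n\tau},\ \frac{\kappa^2}\tau\Big\}.
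$$

The two sides agree when the tail size $\tau n$ is at least $\kappa^{2/3}$. For smaller tails, the bound $(n\kappa^{2/3}+\kappa^2)\operatorname{polylog}(n\kappa)$ of [7] matches the left side up to logarithms. When $\tau n=\kappa^{4/3}$ and $\tau\le\kappa^{-1/3}$, our upper bound improves on both [2] and [7] by a factor $\kappa^{1/3}$.

**Main ingredients.**

- *Variance cancellation.* The Fermi–Dirac divergence controls the second moment of the importance weights, so they need not be bounded by a constant.
- *Exact sample recycling.* After an SAA solve, redrawing a small part of the sample makes the whole sample independent of the solution.
- *Hidden chains.* One construction gives the $\tau$-dependent lower bounds for both probes and readings.

Both upper bounds use the following outer loop.

> **Algorithm 1 (Outer loop).** Set $q^0=p$. Sweep at $x^0$, and set $t^0=\mathrm{VaR}_\alpha(F(x^0))$ and $z^0=(x^0,t^0)$. For $k=0,\dots,K-1$:
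>
> *Step 1.* Run Algorithm 2 or Algorithm 3 from $z^k$ with reference distribution $q^k$. Obtain a state $z^{k+1}$ and a decision $\bar x^k$.
>
> *Step 2.* If $k<K-1$, sweep at $\bar x^k$ and set $q^{k+1}=\operatorname{Update}(q^k,\bar x^k)$, as defined in (2.5).
>
> Return $\hat x=\frac1K\sum_k\bar x^k$.

### 1.4. Paper organization

Section 2 constructs the two inner routines, and Section 3 analyzes them. Section 4 proves the lower bounds and completes the proofs of the main theorems. Section 5 comments on implementation, and Section 6 records what remains open.

## 2. Algorithm derivation

By rescaling, we take $G=R=1$ from now on. For $z=(x,t)\in\mathcal Z:=\mathcal X\times\mathbb R$, put $Y_i(z)=F_i(x)-t$. This function is convex and $\sqrt2$-Lipschitz.

Fix a minimizer $x^\star$, and let $t^\star=\mathrm{VaR}_\alpha(F(x^\star))$ and $z^\star=(x^\star,t^\star)$. Quantiles are $1$-Lipschitz in the maximum norm, so $|t^0-t^\star|\le1$ and $\|z^0-z^\star\|^2\le2$. By (1.1),

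$$
t^\star+\sum_ir_iY_i(z^\star)\le f^\star\qquad\text{whenever }0\le r\le u.\tag{2.1}
$$

The vector $r$ need not sum to one.

### 2.1. Bregman epi-regularization of CVaR

The Fermi–Dirac divergence is $D_\psi(r,q)=\sum_iD_i(r_i,q_i)$, where

$$
D_i(r,q)=r\ln\frac rq+(u_i-r)\ln\frac{u_i-r}{u_i-q}.
$$

Fix $\gamma>0$ and a reference distribution $q\in\mathcal Q$ with $0<q<u$. Define

$$
Z_i(y)=1+\frac{q_i}{u_i}(e^{\gamma y}-1),\qquad \phi_i(y)=\frac{u_i}\gamma\ln Z_i(y),\qquad w_i(y)=\phi_i'(y)=\frac{q_ie^{\gamma y}}{Z_i(y)}.
$$

The function $\phi_i$ is convex and increasing. Moreover, $0<w_i<u_i$, $w_i(0)=q_i$, and

$$
w_i(y)\le w_i(y+s)\le e^{\gamma s}w_i(y)\qquad(s\ge0).\tag{2.2}
$$

Since $u_i-w_i(y)=(u_i-q_i)/Z_i(y)$, substitution gives

$$
\gamma\big(ry-\phi_i(y)\big)=D_i(r,q_i)-D_i(r,w_i(y))\qquad(0\le r\le u_i).\tag{2.3}
$$

In particular,

$$
y\,w_i(y)=\phi_i(y)+\gamma^{-1}D_i(w_i(y),q_i).\tag{2.4}
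$$

The smoothed CVaR of [1] is $S_q(x)=\min_t\Phi_q(x,t)$, where $\Phi_q(z)=t+\sum_i\phi_i(Y_i(z))$. Both functions are convex. The minimizing $\bar t$ is the unique number for which

$$
\operatorname{Update}(q,x):=\big(w_i(F_i(x)-\bar t)\big)_{i=1}^n\tag{2.5}
$$

sums to one. One sweep therefore suffices to compute the update.

The next lemma is the standard three-point argument [17]; its proof is in Appendix A. Put $\Lambda=\ln(e/\tau)$.

**Lemma 2.1 (Outer loop).** *For any decisions $\bar x^k\in\mathcal X$, the output of Algorithm 1 satisfies*

$$
f(\hat x)\le\frac1K\sum_{k=0}^{K-1}S_{q^k}(\bar x^k)+\frac\Lambda{\gamma K}.
$$

We also need a scalar estimate.

**Lemma 2.2.** *If $\nu\ge q_i$, $\rho\ge1$, and $w=\rho\nu\le u_i$, then $D_i(w,q_i)\ge\frac\nu2(\rho-1)\ln\rho$.*

*Proof.* The second term of $D_i(w,q_i)$ is at least $q_i-w$. Hence

$$
D_i(w,q_i)\ge\int_{q_i}^w\ln\frac s{q_i}\,ds\ge\int_\nu^w\ln\frac s\nu\,ds=\nu\int_1^\rho\ln s\,ds.
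$$

By concavity, the last integral is at least $\frac12(\rho-1)\ln\rho$. ∎

### 2.2. The SA inner routine

This routine applies stochastic subgradient steps to $\Phi_{q^k}$, jointly in $x$ and $t$. The last iterate starts the next stage, while the average iterate drives the dual update.

> **Algorithm 2 (SA).** Given $\eta>0$ and $J\in\mathbb N$, set $q=q^k$ and $z_0=z^k$. For $j=0,\dots,J-1$, writing $z_j=(x_j,t_j)$:
>
> *Step 1.* Draw $I\sim(q+p)/2$. Probe $I$ at $x_j$ to obtain $F_I(x_j)$ and $v\in\partial F_I(x_j)$.
>
> *Step 2.* Set $\omega=2w_I(Y_I(z_j))/(q_I+p_I)$ and $\xi_j=(\omega v,\,1-\omega)$.
>
> *Step 3.* Set $z_{j+1}=\operatorname{proj}_{\mathcal Z}(z_j-\eta\xi_j)$.
>
> Return $z^{k+1}=z_J$ and $\bar x^k=\frac1J\sum_{j<J}x_j$.

### 2.3. The SAA inner routine

Let $T>0$ be a target sample size, and put $m=T/K$. We may assume $p_i\le\tau/(2T)$ by splitting scenarios into identical copies. Splitting leaves $f$ unchanged, and each call to the new instance requires at most one call to the original.

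For a reference distribution $q$, define

$$
\nu_i=q_i+Kp_i,\qquad \pi_i(y)=m\min\{w_i(y),\nu_i\},\qquad a_i(y)=\frac1m\max\Big\{1,\frac{w_i(y)}{\nu_i}\Big\}.
$$

Both $\pi_i$ and $a_i$ are positive, continuous, and nondecreasing. They satisfy $a_i\pi_i=w_i$ and $\pi_i\le m\nu_i=mq_i+Tp_i\le1$.

Give each scenario a *mark* $U_i\in(0,1)$, and set

$$
\hat\phi_i(y;U_i)=\int_{-\infty}^ya_i(s)\,\mathbf 1\{U_i\le\pi_i(s)\}\,ds.\tag{2.6}
$$

This function is finite, convex, and nondecreasing. For a uniform mark, its expectation is $\phi_i(y)$. It vanishes near every $y$ with $\pi_i(y)<U_i$, and it vanishes identically if $U_i>m\nu_i$.

The initial marks $U_i^0$ are independent and uniform.

> **Algorithm 3 (SAA with recycling).** Given $\eta>0$, set $q=q^k$.
>
> *Step 1.* Read those scenarios in $\mathcal B_k=\{i:U_i^k\le m\nu_i\}$ that have not been read before.
>
> *Step 2.* Compute
> $$z^{k+1}=\operatorname*{arg\,min}_{z\in\mathcal Z}\Big\{t+\sum_i\hat\phi_i(Y_i(z);U_i^k)+\frac{\|z-z^k\|^2}{2\eta}\Big\},\tag{2.7}$$
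> and write $z^{k+1}=(\bar x^k,t^{k+1})$.
>
> *Step 3.* If $k<K-1$, use the outer loop's sweep at $\bar x^k$ to compute $b_i^k=\pi_i(Y_i(z^{k+1}))$ for all $i$. Draw fresh independent uniform numbers $W_i^k$, and set
> $$U_i^{k+1}=\begin{cases}U_i^k,&\text{if }\min\{U_i^k,W_i^k\}>b_i^k,\\ W_i^k,&\text{otherwise.}\end{cases}$$

Each block has expected size $T+m$. We will show that all $K$ blocks together contain only $O(T)$ scenarios in expectation.

## 3. Convergence analysis

### 3.1. Convergence with the SA routine

**Lemma 3.1 (Second moment of the weights).** *If $q\in\mathcal Q$, $0<q<u$, and $0\le w\le u$, then*

$$
\sum_i\frac{w_i^2}{q_i+p_i}\le4+\frac8{\tau\Lambda}D_\psi(w,q).
$$

*Proof.* Put $\rho_i=w_i/(q_i+p_i)\le1/\tau$. For $1\le\rho\le1/\tau$,

$$
\ln\rho\ge\frac{\rho-1}\rho\max\{1,\ln\rho\}\ge\frac{\rho-1}2\cdot\frac{\ln(e\rho)}\rho\ge\frac{\rho-1}2\,\tau\Lambda,
$$

because $\ln(e\rho)/\rho$ decreases on $[1,\infty)$. Lemma 2.2 gives

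$$
D_i(w_i,q_i)\ge\frac{\tau\Lambda}4(q_i+p_i)(\rho_i-1)_+^2.
$$

Multiply the inequality $\rho_i^2\le2+2(\rho_i-1)_+^2$ by $q_i+p_i$ and sum. ∎

The factor $1/\Lambda$ here cancels the factor $\Lambda$ in Lemma 2.1, so the resulting rate has no logarithm.

**Theorem 3.2 (SA rate).** *Let $T=KJ$, and set*

$$
V=1+\frac1{\tau K},\qquad\eta=\frac1{4\sqrt{VT}},\qquad\gamma=\frac{\tau\Lambda}{16\eta}.
$$

*Algorithms 1 and 2 use $K$ sweeps and $T$ probes, and $\mathbb Ef(\hat x)-f^\star\le8\sqrt{V/T}$.*

*If $|F_i(x^0)|\le1$ for all $i$, one may set $t^0=0$ and omit the initial sweep. The bound then holds with $14$ in place of $8$.*

*Proof.* Consider one inner step. Let $\mathbb E_j$ denote expectation given the past, and write $w_i=w_i(Y_i(z_j))$. Convexity, (2.4), and (2.1) give

$$
\begin{aligned}
\mathbb E_j\langle\xi_j,z_j-z^\star\rangle&\ge t_j-t^\star+\sum_iw_i\big(Y_i(z_j)-Y_i(z^\star)\big)\\
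&\ge\Phi_q(z_j)-f^\star+\gamma^{-1}D_\psi(w,q).
\end{aligned}
$$

Since $\|\xi_j\|^2\le1+2\omega^2$, Lemma 3.1 gives

$$
\frac\eta2\,\mathbb E_j\|\xi_j\|^2\le\frac{17\eta}2+\frac{16\eta}{\tau\Lambda}D_\psi(w,q)=\frac{17\eta}2+\gamma^{-1}D_\psi(w,q).
$$

Insert both estimates into $\|z_{j+1}-z^\star\|^2\le\|z_j-\eta\xi_j-z^\star\|^2$. The divergence terms cancel, leaving

$$
\Phi_q(z_j)-f^\star\le\frac{\|z_j-z^\star\|^2-\mathbb E_j\|z_{j+1}-z^\star\|^2}{2\eta}+\frac{17\eta}2.
$$

The distances telescope across all $K$ stages. By convexity, $S_{q^k}(\bar x^k)\le\frac1J\sum_{j<J}\Phi_{q^k}(z_j)$. Lemma 2.1 now yields

$$
\mathbb Ef(\hat x)-f^\star\le\frac{\|z^0-z^\star\|^2}{2\eta T}+\frac{17\eta}2+\frac{16\eta}{\tau K}\le\big(2\|z^0-z^\star\|^2+4\big)\sqrt{V/T}.
$$

The first claim follows from $\|z^0-z^\star\|^2\le2$. For the second, $|t^\star|\le2$, so $\|z^0-z^\star\|^2\le5$. ∎

### 3.2. Independence of the recycled sample

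A reused sample is normally correlated with the iterates computed from it. Step 3 of Algorithm 3 removes this dependence exactly.

**Lemma 3.3 (Recycling).** *For $0\le k<K$, the vector $U^k$ is uniform on $(0,1)^n$ and independent of $(z^0,\dots,z^k)$.*

*Proof.* The claim holds for $k=0$. Assume it for $k$, and condition on $(z^0,\dots,z^k)$, which determines $q^k$. Then $(U,W)=(U^k,W^k)$ is uniform on $(0,1)^{2n}$. Write $z(U)$ for the solution of (2.7) and $b(U)$ for the resulting thresholds. Let

$$
A=\{i:\min\{U_i,W_i\}>b_i(U)\}.
$$

Obtain $(\widetilde U,\widetilde W)$ by exchanging $U_i$ and $W_i$ for every $i\in A$.

For $i\in A$, the $i$th term of (2.7) vanishes near $z(U)$ with either mark. The objectives for $U$ and $\widetilde U$ therefore agree near $z(U)$. Both are strongly convex, so $z(\widetilde U)=z(U)$. Thus the exchange preserves $b$ and $A$.

It follows that, for every fixed index set $A_0$, the exchange maps the event $\{A=A_0\}$ onto itself by a permutation of coordinates. Hence $(\widetilde U,\widetilde W)$ is again uniform. Finally, $U^{k+1}=\widetilde W$ and $z^{k+1}=z(\widetilde U)$, and these are independent. ∎

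### 3.3. Convergence with the SAA routine

Throughout this subsection, set

$$
V=1+\frac1{\tau K^2},\quad P=KV,\quad\theta=\frac{\ln P}{8P},\quad\sigma=\frac1{3\sqrt{VT}},\quad\eta=\frac{m\sigma}2,\quad\gamma=\frac\theta\sigma.\tag{3.1}
$$

Since $P=K+1/(\tau K)\ge2/\sqrt\tau$, we have $\Lambda\le2\ln P$. Also $0<\theta\le1/(8e)$. Therefore

$$
\frac\Lambda{\gamma K}\le16\sigma V,\qquad e^\theta\le1.05.\tag{3.2}
$$

In the analysis, we define $b_i^k=\pi_i(Y_i(z^{k+1}))$ for the last stage as well.

**Lemma 3.4 (One stage).** *Let $\mathbb E_k$ denote expectation given $(z^0,\dots,z^k)$. Then*

$$
\mathbb E_kS_{q^k}(\bar x^k)-f^\star\le\frac{\|z^k-z^\star\|^2-\mathbb E_k\|z^{k+1}-z^\star\|^2}{2\eta}+4\sigma,\tag{3.3}
$$

$$
\mathbb E_k\sum_ib_i^k\le e^\theta m\Big(1+\frac{\mathbb E_kt^{k+1}-t^k}\eta\Big).\tag{3.4}
$$

*Proof.* By Lemma 3.3, the marks $U_i=U_i^k$ are conditionally independent and uniform. Write $q=q^k$ and $y_i^+=Y_i(z^{k+1})$.

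The convex chain rule supplies multipliers $g_i\in\partial\hat\phi_i(y_i^+;U_i)$, which we choose measurably. They are nonnegative, and $z^{k+1}$ remains the minimizer of (2.7) when any of its terms $\hat\phi_i\circ Y_i$ are replaced by $g_iY_i$.

*Step 1: Leaving one scenario out.* Let $z^{(i)}$ minimize (2.7) with the $i$th term removed, and put $y_i^\circ=Y_i(z^{(i)})$. Add the strong convexity inequalities for this objective and for the same objective plus $g_iY_i$. This gives

$$
g_i(y_i^\circ-y_i^+)\ge\frac{\|z^{(i)}-z^{k+1}\|^2}\eta\ge\frac{(y_i^\circ-y_i^+)^2}{2\eta}.
$$

Hence $0\le y_i^\circ-y_i^+\le2\eta g_i\le2\eta a_i(y_i^+)$.

The map $y\mapsto y+2\eta a_i(y)$ is an increasing bijection of $\mathbb R$. Let $y_i$ be the preimage of $y_i^\circ$, and put $\rho_i=w_i(y_i)/\nu_i$. Then

$$
y_i\le y_i^+\le y_i^\circ=y_i+\sigma\max\{1,\rho_i\}.\tag{3.5}
$$

Neither $y_i$ nor $y_i^\circ$ depends on $U_i$. Monotonicity of the integrand in (2.6) gives

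$$
a_i(y_i)\mathbf 1\{U_i<\pi_i(y_i)\}\le g_i\le a_i(y_i^\circ)\mathbf 1\{U_i\le\pi_i(y_i^\circ)\}.
$$

Writing $\mathbb E^{(i)}$ for integration over $U_i$ alone, we obtain

$$
w_i(y_i)\le\mathbb E^{(i)}g_i\le w_i(y_i^\circ)\le u_i.\tag{3.6}
$$

*Step 2: A scalar inequality.* We claim that

$$
\mathbb E^{(i)}[g_iy_i^+]\ge\phi_i(y_i^\circ-2\sigma)-2\sigma q_i.\tag{3.7}
$$

Suppress the index $i$. By (3.5), the left side is at least $y\,\mathbb E^{(i)}g$.

If $y\le0$, then $w(y)\le q\le\nu$, so $y^\circ=y+\sigma$. Equations (3.6), (2.4), and (2.2) give

$$
y\,\mathbb E^{(i)}g\ge(y^\circ-\sigma)w(y^\circ)\ge\phi(y^\circ)-\sigma e^\theta q.
$$

This implies (3.7).

If $y>0$, put $w=w(y)$. Then $y\,\mathbb E^{(i)}g\ge\phi(y)+D(w,q)/\gamma$. When $\rho\le2$, we have $y\ge y^\circ-2\sigma$, and (3.7) follows.

When $\rho>2$, Lemma 2.2 gives $D(w,q)\ge\frac w4\ln\rho$. On $[y,y^\circ]$, we bound $\phi'$ either by (2.2) or by $u$. Since $y^\circ-y=\sigma\rho$ and $u/\nu\le1/(\tau K)\le P$, this gives

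$$
\gamma\big(\phi(y^\circ)-\phi(y)\big)\le w\min\{e^{\theta\rho}-1,\ \theta P\}.
$$

If $\rho\ge\sqrt P$, then $\theta P\le\frac14\ln\rho$. Otherwise $\theta\rho\le\frac{\ln P}{8\sqrt P}\le\frac1{4e}$, so $e^{\theta\rho}-1<0.1<\frac14\ln\rho$. In both cases $\phi(y)+D(w,q)/\gamma\ge\phi(y^\circ)$, which proves (3.7).

*Step 3: Descent.* Sum (3.7) over $i$, and use $y_i^\circ\ge y_i^+$:

$$
\begin{aligned}
\mathbb E_k\Big[t^{k+1}+\sum_ig_iy_i^+\Big]&\ge\mathbb E_k\Phi_q(\bar x^k,t^{k+1}+2\sigma)-4\sigma\\
&\ge\mathbb E_kS_q(\bar x^k)-4\sigma.
\end{aligned}
$$

Next replace every term $\hat\phi_i\circ Y_i$ in (2.7) by $g_iY_i$. Strong convexity yields

$$
t^{k+1}+\sum_ig_iy_i^+\le t^\star+\sum_ig_iY_i(z^\star)+\frac{\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2}{2\eta}.
$$

By (3.6), we may apply (2.1) with $r=\mathbb E_kg$. This proves (3.3).

*Step 4: The thresholds.* If $\rho_i\le1$, then $\pi_i(y_i^\circ)\le mw_i(y_i+\sigma)\le e^\theta mw_i(y_i)$. If $\rho_i>1$, then $\pi_i(y_i^\circ)\le m\nu_i\le mw_i(y_i)$. In either case,

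$$
b_i^k\le\pi_i(y_i^\circ)\le e^\theta m\,\mathbb E^{(i)}g_i.
$$

Stationarity in $t$ gives $\sum_ig_i=1+(t^{k+1}-t^k)/\eta$, and (3.4) follows. ∎

**Theorem 3.5 (SAA rate).** *Use the parameters (3.1), with $T\ge169V$. Algorithms 1 and 3 use $K$ sweeps and at most $5T$ readings in expectation, and*

$$
\mathbb Ef(\hat x)-f^\star\le13\sqrt{V/T}.
$$

*Proof.* Sum (3.3), and apply Lemma 2.1 and (3.2). Since $2\eta K=\sigma T$,

$$
\mathbb Ef(\hat x)-f^\star+\frac{\mathbb E\|z^K-z^\star\|^2}{\sigma T}\le\frac2{\sigma T}+20\sigma V\le13\sqrt{V/T}.
$$

This proves the error bound. It also gives $\mathbb E\|z^K-z^\star\|^2\le13/3$, so $\mathbb Et^K-t^0\le3.1$. Now sum (3.4), using $m/\eta=6\sqrt{VT}\le6T/13$:

$$
\mathbb E\sum_{k,i}b_i^k\le1.05\Big(T+\frac{18.6}{13}T\Big)\le3T.\tag{3.8}
$$

Suppose scenario $i$ is first read at stage $k$. Then one of the following holds:

1. $Tp_i<U_i^k\le Tp_i+mq_i^k$;
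2. $k=0$ and $U_i^0\le Tp_i$;
3. $k\ge1$ and $W_i^{k-1}\le b_i^{k-1}$.

Indeed, if the first two fail, then $k\ge1$ and $U_i^k\le Tp_i$. Since $i\notin\mathcal B_{k-1}$, we have $U_i^{k-1}>\max\{Tp_i,b_i^{k-1}\}$. The mark was therefore replaced, and this forces the third alternative.

By Lemma 3.3 and (3.8), the expected numbers of pairs $(i,k)$ of these three kinds are at most $Km=T$, $T$, and $3T$. ∎

## 4. Lower bounds

### 4.1. Hidden chains

The hard instance has $C$ chains of $L$ links, and each chain is hidden in its own group of $B$ scenarios. A sweep advances every chain by at most one link. Finding a link by probes takes about $B$ attempts, while finding most of a chain by readings takes about $B$ readings in total. Decoy links prevent a reading from revealing a place to enter a chain midway.

**Proposition 4.1.** *Let $C,L,B$ be positive integers, and let $K\ge0$ satisfy $L\ge2K$. Suppose $B\ge2L$ and that $CB$ of the scenarios have $p_i\ge\tau/(CL)$. Let $\mathcal X$ be the unit ball about $x^0=0$, in a suitable dimension polynomial in $C,L,B$. Consider an algorithm using at most $K$ sweeps and either*

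*(a) at most $CLB/512$ probes, or*

*(b) at most $CB/512$ readings.*

*Then there are convex $1$-Lipschitz losses with $|F_i(0)|\le1$ such that*

$$
\mathbb P\Big(f(\hat x)-f^\star>\frac1{12\sqrt{CL^3}}\Big)\ge\frac23.
$$

*Proof.* It suffices to prove the estimate for a random instance. Set

$$
\zeta=\frac1{\sqrt{2CL}},\qquad\delta=\frac\zeta{6L},\qquad M=\Big\lceil\frac{24C^2L^2B}{\delta^2}\Big\rceil.
$$

*Step 1: Construction.* Divide the $CB$ scenarios into $C$ groups of size $B$. For each group, form a rooted tree of depth $L$. Its vertices at depth $j$ are the words

$$
\big((i_1,\lambda_1),\dots,(i_j,\lambda_j)\big),
$$

where $i_1,\dots,i_j$ are distinct scenarios in the group and $\lambda_1,\dots,\lambda_j\in\{1,\dots,M\}$. A child is obtained by appending one pair.

Assign a unit vector $e_v$ to each nonroot vertex of this forest, so that $|\langle e_v,e_{\tilde v}\rangle|\le\delta^2/2$ for $v\ne\tilde v$. Normalized random sign vectors and Hoeffding's inequality show that dimension $O(\delta^{-4}L\ln(CBM))$ suffices. These vectors are fixed and known to the algorithm. Put $h_v(x)=\langle e_v,x\rangle$ for nonroot vertices, and $h_v(x)=\zeta$ for roots.

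Every nonleaf vertex $v$ now chooses a child $v'$ independently and uniformly. The last scenario in the word $v'$ is the *owner* of the link $v\to v'$. Define

$$
\ell_v(x)=\tfrac12\big(h_v(x)-h_{v'}(x)-2\delta\big)_+.
$$

Let $F_i$ be the maximum of zero and the functions $\ell_v$ of the links owned by $i$. These losses are convex and $1$-Lipschitz, with $0\le F_i(0)\le1$. Probes return the subgradient of least norm.

Following the choices from a root gives a path $v_0,\dots,v_L$, called a *chain*. Its $L$ links have distinct owners.

Let $x^\star=\zeta\sum e_v$, summing over the $CL$ nonroot chain vertices. Since $CL\delta^2/2=1/(144L^2)$, we have $\|x^\star\|\le1$. Moreover, $h_v(x^\star)$ is within $\delta$ of $\zeta$ on the chains, and within $\delta$ of zero elsewhere. Every $\ell_v$ therefore vanishes at $x^\star$, so $f^\star=0$.

*Step 2: Exposure.* Say that $x$ *lights* $v$ if $|h_v(x)|\ge\delta$. If $x\in\mathcal X$ lights $s$ nonroot vertices, pairing $x$ with a signed sum of their vectors gives $s^2\delta^2\le s+s^2\delta^2/2$. Thus $s\le2/\delta^2$. The algorithm produces at most $CLB$ points, including its output. Altogether, they light at most $2CLB/\delta^2$ nonroot vertices.

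A call *exposes* a chain link if it is one of the following:

- a sweep that lights an endpoint of the link;
- a probe of its owner at a point that lights an endpoint;
- a reading of its owner.

Fix a chain and an index $0\le j<L$. Define the *deleted run* by running the algorithm, with the same random seed and budgets, after removing $\ell_{v_j}$ from the losses. This function vanishes near any point that lights neither endpoint. Hence the actual and deleted runs make the same calls up to and including the first call that exposes this link. If no call exposes it, they have the same output.

Condition on the seed, on $v_j$, and on the choices at all other vertices. The deleted run is then fixed, while $v_{j+1}$ is uniform among the $(B-j)M$ children of $v_j$. In particular, the owner is uniform among at least $B/2$ scenarios. We use this conditioning in the next two steps.

*Step 3: No link is skipped.* Say that link $j$ is *skipped* if a query point or the output lights one of $v_{j+1},\dots,v_L$ when no earlier call has exposed link $j$. That point also occurs in the deleted run. Each vertex lit in that run lies in the subtree of at most one child of $v_j$. The probability of a skip is therefore at most $2CLB/(\delta^2M)$.

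By a union bound, no chain link is skipped with probability at least $11/12$. On this event, a sweep or probe can newly expose only the first unexposed link of a chain. Also, the output can light the leaf of a chain only if all its links have been exposed.

*Step 4: Few links are found without sweeps.* Call a chain link a *hit* if it is first exposed by a probe or reading. Put $r=B/64$.

In case (a), charge each probe in a group to the first unexposed link of that group's chain, if there is one. Call a link *lucky* if it is first exposed by one of the first $\lfloor r\rfloor$ probes charged to it. In case (b), call it lucky if it is first exposed by one of the first $\lfloor r\rfloor$ readings in its group.

In both cases, the owner of a lucky link belongs to a list of at most $r$ scenarios determined by the deleted run. In case (a), this is because $v_j$ determines the earlier links, and hence the time in that run at which they have all been exposed. Each link is thus lucky with probability at most $r/(B/2)=1/32$. By Markov's inequality, at most $CL/8$ links are lucky with probability at least $3/4$.

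Assume that no link is skipped. In case (a), each hit that is not lucky is charged more than $r$ probes, so there are at most $CL/8$ such hits. In case (b), such hits lie in groups with more than $r$ readings. There are at most $C/8$ of these groups, which gives the same bound.

*Step 5: The error.* With probability at least $2/3$, no link is skipped and there are at most $CL/4$ hits. A fully exposed chain contains at least $L-K\ge L/2$ hits. Thus $\hat x$ fails to light the leaves of at least $C/2$ chains. Along each of those chains,

$$
\sum_{j=0}^{L-1}\ell_{v_j}(\hat x)\ge\tfrac12(\zeta-\delta-2L\delta)\ge\frac\zeta4.
$$

The uniform distribution on the $CL$ owners of chain links belongs to $\mathcal Q$, because these scenarios have $p_i\ge\tau/(CL)$. Consequently,

$$
f(\hat x)\ge\frac1{CL}\cdot\frac C2\cdot\frac\zeta4>\frac1{12\sqrt{CL^3}}.\qquad∎
$$

### 4.2. The term that sweeps cannot remove

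The next result adapts the usual lower bound for linear stochastic optimization to allow sweeps.

**Proposition 4.2.** *For $\kappa\ge2$ and every $K$, we have $T_{\rm SAA}(K)>\lfloor\kappa^2/4\rfloor/16$.*

*Proof.* Take $n=\lfloor\kappa^2/4\rfloor$ equally likely scenarios. Let $\mathcal X$ be the unit ball of $(\mathbb R^{d_0})^n$, and set $F_i(x)=-\langle e_i,x_i\rangle$ for independent uniform unit vectors $e_i\in\mathbb R^{d_0}$. Then

$$
f^\star\le-\frac1{\sqrt n},\qquad f(\hat x)\ge-\frac1n\sum_i\langle e_i,\hat x_i\rangle.
$$

If at most $n/16$ scenarios are read, they contribute at most $\sqrt n/4$ to the sum, by Cauchy–Schwarz.

Fix $i$, and condition on the seed and all the other vectors. Until it reads $i$, the algorithm sees $e_i$ only through inner products with the $i$th blocks of its sweep points. Apply Gram–Schmidt to these blocks and then to $\hat x_i$, stopping if $i$ is read. This produces at most $K+1$ orthonormal vectors, each determined by the inner products of $e_i$ with its predecessors. Given those inner products, the remaining component of $e_i$ is rotation invariant in a space of dimension at least $d_0-K$. Hence

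$$
\mathbb E\big[\langle e_i,\hat x_i\rangle^2\,\mathbf 1\{i\text{ is unread}\}\big]\le\frac{K+1}{d_0-K}.
$$

For large $d_0$, the unread scenarios contribute less than $\sqrt n/4$ with probability at least $2/3$. On this event, $f(\hat x)-f^\star>1/(2\sqrt n)\ge\varepsilon$. ∎

### 4.3. Proofs of the main theorems

*Proof of Theorem 1.1.* For SA, apply Theorem 3.2 with $J=\lceil576\kappa^2V/K\rceil$. The expected error is at most $\varepsilon/3$, and $KJ\lesssim\kappa^2V$. For SAA, apply Theorem 3.5 with $T=78^2\kappa^2V$, and stop if more than $30T$ readings are requested. Before this truncation, the expected error is at most $\varepsilon/6$. In both cases, Markov's inequality gives success probability at least $2/3$.

Proposition 4.2 gives the lower bound of order $\kappa^2$ in both models. This suffices when $\tau>1/2$. For $\tau\le1/2$, take

$$
L=2K,\qquad C=\Big\lfloor\frac{\kappa^2}{144L^3}\Big\rfloor,\qquad B=\Big\lfloor\frac L\tau\Big\rfloor,\qquad n=CB,\qquad p_i=\frac1n.
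$$

The restriction on $K$ ensures $C\ge1$. The hypotheses of Proposition 4.1 hold, and $1/(12\sqrt{CL^3})\ge\varepsilon$. Therefore

$$
T_{\rm SA}(K)>\frac{CLB}{512}\gtrsim\frac{\kappa^2}{\tau K},\qquad T_{\rm SAA}(K)>\frac{CB}{512}\gtrsim\frac{\kappa^2}{\tau K^2}.\qquad∎
$$

*Proof of Theorem 1.2.* The second part of Theorem 3.2 and Markov's inequality give, for every $K\ge1$,

$$
T_{\rm tot}\lesssim n(K-1)+\kappa^2+\frac{\kappa^2}{\tau K}.
$$

The choices $K=1$ and $K=\lceil\kappa/\sqrt{\tau n}\rceil$ prove the upper bound.

For the lower bound, recall that bounded-error randomized minimization of one convex $1$-Lipschitz function on the unit ball, in unrestricted dimension, requires $\Omega(\varepsilon^{-2})$ value and subgradient queries [18]. Taking all losses equal, and normalizing their value at the origin, gives $T_{\rm tot}\gtrsim\kappa^2$.

Let $\mathcal M$ denote the minimum on the left side of the theorem. Put $N=\tau n$ and $A=\kappa^2/288\ge1$, and choose

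$$
s=\Big\lceil\frac NA\Big\rceil,\qquad L=\Big\lfloor\min\Big\{A^{1/3},\sqrt{\frac{sA}N}\Big\}\Big\rfloor,\qquad C=\Big\lceil\frac N{sL}\Big\rceil,\qquad B=\Big\lfloor\frac n{sC}\Big\rfloor.
$$

Then $L\ge1$ and

$$
CL^3\le NL^2/s+L^3\le2A=\kappa^2/144.
$$

We also have $nL/s\gtrsim\mathcal M$. Indeed, if $s=1$, then $nL\ge\frac12\min\{nA^{1/3},\sqrt{nA/\tau}\}$. If $s>1$, then $n/s\ge A/(2\tau)$.

If $B<2L$, then $nL/s<2CL^2\le4A$, and the bound $T_{\rm tot}\gtrsim\kappa^2$ suffices.

Otherwise, form $CB$ known classes of $s$ identical scenarios, and give all remaining scenarios zero loss. Each class acts as one scenario of probability $s/n\ge\tau/(CL)$. Proposition 4.1 with $K=0$ gives

$$
T_{\rm tot}>\frac{CLB}{512}\ge\frac{nL}{1024s}\gtrsim\mathcal M.\qquad∎
$$

## 5. Practical implementation

Our algorithms differ from the implementation in [1] in three ways. They update the full dual vector with a constant $\gamma$. They include the nominal distribution in the sampler. They also treat $t$ as a decision variable, so an SA step needs one probe and no normalization over a block.

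Theorem 1.1 also indicates how often to update. Within its range, removing the factor $1/\tau$ takes on the order of $1/\tau$ updates for SA and $1/\sqrt\tau$ for SAA. When a sweep costs $n$ probes and $\kappa^{2/3}\le\tau n\le\kappa^2$, the choice $K\asymp\kappa/\sqrt{\tau n}$ attains the optimal total cost.

The SAA bound counts distinct scenario models and does not count the arithmetic needed to solve (2.7). It is relevant when obtaining a model is expensive and reusing it is cheap.

## 6. Conclusion

For convex Lipschitz losses and $K\le\kappa^{2/3}/11$, making $K$ sampler updates reduces the rare-event cost by a factor $K$ for sampled subgradients and by $K^2$ for sampled scenario models. The Fermi–Dirac update attains both rates up to universal constants. Together with [7], the results also determine the finite-sum complexity of CVaR at every confidence level, with a logarithmic gap only when the tail has fewer than $\kappa^{2/3}$ scenarios.

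We have not determined the exact transition for $K$ within logarithmic factors of $\kappa^{2/3}$. The chain instances are high-dimensional and piecewise linear, so better trade-offs may hold in fixed dimension or for linear losses.

## Appendix A. Proof of Lemma 2.1

Define $q^K$ by the same update, although the algorithm does not compute it. Fix $r\in\mathcal Q$. At stage $k$, sum (2.3) over $i$ with $y=F_i(\bar x^k)-\bar t$. Since $\sum_ir_i=1$,

$$
\langle r,F(\bar x^k)\rangle=S_{q^k}(\bar x^k)+\frac{D_\psi(r,q^k)-D_\psi(r,q^{k+1})}\gamma.
$$

Furthermore, $r_i/p_i\le1/\tau$ and $(u_i-r_i)/(u_i-p_i)\le1/(1-\tau)$. Hence

$$
D_\psi(r,p)\le\ln\frac1\tau+\Big(\frac1\tau-1\Big)\ln\frac1{1-\tau}\le\Lambda.
$$

Average over $k$, use convexity of each $F_i$, and maximize over $r$. ∎
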